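\documentclass{article}

\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{definition}
\declaretheorem{requirement}
\declaretheorem{example}

\newcommand{\rt}{\mathrm{root}}
\newcommand{\level}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Col}{\mathbf{C}}
\newcommand{\jh}{\hat{\jmath}}
\newcommand{\localswap}{\mathrm{localswap}}
\newcommand{\localcolor}{\mathrm{localcolor}}

\title{On Local Regret: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner with infinitely many actions cannot in general compete with all of them, but it can compete with the neighbors of the actions it plays. Bowling and Zinkevich showed that a biased form of regret matching does so on every graph of bounded out-degree. Their analysis rests on an induction that compares flows at different distances from a root. We give a short proof of their theorem, for the same algorithm and with the same constants. Charging each action for its distance from the root reduces the flow analysis to an inequality about a single edge. Adding a linear term to the usual quadratic potential then gives the stated constant, correcting an estimate in the original argument. The same proof covers local colored regret.
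\end{abstract}

\section{Introduction}

An online learner is judged by what it would have gained from acting differently. When the actions are too numerous for every alternative to be considered, one can follow the example of local search and consider only small changes. \citet{BZ12} formalized this as local regret, with a directed graph specifying which changes count as small. Their main theorem bounds the local swap regret of an algorithm that stays within distance $L$ of a root action and subtracts a small bias from each regret it records. The graph may be infinite, and the utilities need only have bounded range.

The difficulty in the theorem is at the boundary. Regret matching works because its regrets and probabilities form a conserved flow, and confining play to a finite region lets some of that flow escape. The original proof, which is the only one we know of, measures how much escapes. In this paper we show that this measurement is unnecessary. If each action's utility is reduced by the bias times its distance from the root, then every action just past the boundary is worth no more than the root. Sending the escaping flow back to the root can therefore only increase the sum we wish to bound, and once it has been sent back the sum is zero. The complete proof consists of this observation, one scalar inequality, and the inequalities of Cauchy--Schwarz and Jensen.

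\section{Background}

Let $A$ be a set of actions. At each time $t=1,2,\ldots$, the learner fixes a distribution $\pi^t$ over $A$. The environment, which may know $\pi^t$ and the entire past, fixes a utility function $u^t:A\to\mathbb{R}$. An action $a^t$ is then drawn from $\pi^t$, and $u^t$ is revealed.

\begin{requirement}\label{req:bounded}
At every time $t$, any two actions $i,j$ satisfy $|u^t(j)-u^t(i)|\le\Delta$.
\end{requirement}

Write $x^+=\max(x,0)$. The regret for having played $i$ rather than $j$ is
\[
R^T_{i,j}=\sum_{t=1}^T 1(a^t=i)\bigl(u^t(j)-u^t(i)\bigr),
\]
and $R^{T,+}_{i,j}$ is its positive part. Swap regret \citep{GJ03,BM07} is $\sum_i\max_j R^{T,+}_{i,j}$. For finite $A$, it can be kept sublinear by playing a stationary distribution of the Markov chain whose transition rates are the positive regrets \citep{HM00}. The proof follows \citet{Bla56}: stationarity cancels the first-order term in the expected growth of the sum of squared positive regrets. The demand that this term be nonpositive is known as the Blackwell condition. \citet{CL03} develop the method for general potential functions.

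\subsection{Infinite Action Spaces}

When $A$ is infinite, the chain may have no stationary distribution. \citet{BZ12} obtain one by cutting the chain off at a fixed distance and returning it to the root. More recent work settles for approximate stationarity. \citet{ZAFS24} average the successive iterates of a deviation, so that the error telescopes. \citet{CDLWZ24} extend this construction to arbitrary bounded utilities and finitely many deviations, by stopping a random walk from a root at a uniformly random time. These arguments also pay an error inversely proportional to a depth parameter. However, they concern different algorithms, whose distributions give equal weight to each step of the walk by construction. We analyze the original algorithm, whose distribution need not have this form.

\section{Local Regret Concepts}

The definitions and algorithms from here on are those of \citet{BZ12}. A locality graph is a directed graph $G=(V,E)$ with $V=A$ in which every vertex has at most $D$ outgoing edges. An edge $(i,j)$ marks $j$ as an alternative to $i$. Local swap regret lets each action be replaced by its best alternative:
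\[
R^T_{\localswap}=\sum_{i\in V}\ \max_{j:(i,j)\in E}R^{T,+}_{i,j}.
\]
An empty maximum is zero. Only actions that have been played contribute, so the sum is finite.

\section{The Bound for Local Swap Regret}\label{sec:swap}

Fix a vertex $\rt$ and an integer $L\ge0$. The level $\level(v)$ is the least number of edges on a directed path from $\rt$ to $v$, or $\infty$ if there is no such path. The sets
\[
V_L=\{v\in V:\level(v)\le L\},\qquad E_L=\{(i,j)\in E: i\in V_L\}
\]
are finite. Every edge $(i,j)\in E_L$ has $\level(j)\le\level(i)+1\le L+1$. The algorithm treats this edge as if it ended at
\[
\jh=\begin{cases} j&\text{if }\level(j)\le L,\\ \rt&\text{if }\level(j)=L+1.\end{cases}
\]
It stores a biased regret $\tilde R^t_{i,j}$ for each edge, and plays so that the resulting flow is conserved.

\begin{requirement}\label{req:stationary}
The distribution $\pi^{t+1}$ is supported on $V_L$, and the flow $f_{i,j}=\pi^{t+1}_i\tilde R^{t,+}_{i,j}$ satisfies
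\begin{equation}\label{eqn:balance}
\sum_{(i,j)\in E_L:\ \jh=v}f_{i,j}=\sum_{k:(v,k)\in E}f_{v,k}\qquad\text{for every }v\in V_L.
\end{equation}
\end{requirement}

This is parts (a)--(d) of Requirement~2 of \citet{BZ12}. There, Equation~\eqref{eqn:balance} is divided by a normalizing constant $M$ and arranged as
\[
\pi^{t+1}_v=\sum_{(i,j)\in E_L:\ \jh=v}\frac{\tilde R^{t,+}_{i,j}}{M}\,\pi^{t+1}_i
+\Bigl(1-\sum_{k:(v,k)\in E}\frac{\tilde R^{t,+}_{v,k}}{M}\Bigr)\pi^{t+1}_v .
\]
For large $M$ these are the stationarity equations of a Markov chain on the finite set $V_L$, so a solution always exists. Their part (e) restricts which solution is chosen. Our proof applies to every solution.

\begin{definition}
In $(b,L)$-regret matching, the biased regrets are
\[
\tilde R^t_{i,j}=\sum_{s=1}^t 1(a^s=i)\bigl(u^s(j)-u^s(i)-b\bigr),\qquad (i,j)\in E,\quad t\ge 0,
\]
and each $\pi^{t+1}$ is chosen to satisfy Requirement~\ref{req:stationary}.
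\end{definition}

\begin{restatable}[Bowling and Zinkevich]{theorem}{thmswap}\label{thm:swap}
Let $G$ be a directed graph with out-degrees at most $D$ and any choice of root, and let $b=\Delta/(L+1)$. Under Requirement~\ref{req:bounded}, $(b,L)$-regret matching satisfies, for every $T\ge1$,
\[
\frac1T\,\Ex\bigl[R^T_{\localswap}\bigr]\le\frac{\Delta}{L+1}+\frac{\Delta\sqrt{D|E_L|}}{\sqrt T}.
\]
\end{restatable}

Appendix~\ref{app:swap} contains the proof. We keep the outline of \citet{Bla56} and \citet{HM00}, as well as the redirected flow of \citet{BZ12}, and make two changes.

The first change is in the Blackwell condition. The original argument aggregates the flow by level, introduces the backward flow across each level, and solves a recurrence to show that at most a $1/(L+1)$ fraction of the total reaches level $L+1$. It then expands the Blackwell sum level by level and weighs the boundary terms against the bias. We replace all of these steps with the function $\phi(v)=u^{t+1}(v)-b\,\level(v)$. The biased gain on an edge $(i,j)$ is at most $\phi(\jh)-\phi(i)$, and such differences sum to zero against a conserved flow. Edges that go forward, sideways or backward are all handled by the same inequality. In particular, so are edges into the root, which the original calculation takes to be absent. The cancellation itself is classical: it underlies reduced costs in network flows \citep{EK72} and potential-based reward shaping \citep{NHR99}. What we add is the choice of $\phi$.

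The second change is in the constant. The original proof bounds the square of a biased increment by $(\Delta-b)^2$, although the increment can be as low as $-\Delta-b$. Substituting $(\Delta+b)^2$ would multiply the second term of the theorem by $(L+2)/(L+1)$. We avoid this loss by measuring a biased regret $r$ with $(r^+)^2+2br^+$ in place of $(r^+)^2$. The total then grows by at most $D\Delta^2$ per step in expectation.

\begin{example}[A Path]\rm
Take the path $0\to1\to2\to3$ with root $0$, $L=2$ and $\Delta=3$, so that $b=1$ and $D\Delta^2=9$. Suppose the biased regrets on the three edges are $(16,4,16)$, which forces the distribution $(\frac16,\frac23,\frac16)$ on $V_L$. The utilities $(0,3,0,3)$ give biased increments $(2,-4,2)$. The sum of squares then grows by $12$ in expectation, which is too much. With the linear term included, the growth is $8$.
\end{example}

\section{Color Regret}\label{sec:color}

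Since $|E_L|$ can be exponential in $L$, \citet{BZ12} also allow edges to share a regret. Let $\Col$ be a partition of $E$ into colors, and let $C_L$ be the set of colors that meet $E_L$. Local colored regret is
\[
R^T_{\localcolor}=\sum_{C\in\Col}\Bigl(\sum_{(i,j)\in C}R^T_{i,j}\Bigr)^+ .
\]
We make the assumption that they state as Requirement~3 in their appendix.

\begin{requirement}\label{req:color}
No two edges leaving the same vertex share a color.
\end{requirement}

\begin{definition}
In $(b,L,\Col)$-colored-regret-matching, the biased regret of a color $C$ is
\[
\tilde R^t_C=\sum_{s=1}^t\sum_{(i,j)\in C}1(a^s=i)\bigl(u^s(j)-u^s(i)-b\bigr),
\]
and each $\pi^{t+1}$ is chosen to satisfy Requirement~\ref{req:stationary} with $\tilde R^t_{i,j}=\tilde R^t_C$ for all $(i,j)\in C$.
\end{definition}

\begin{restatable}[Bowling and Zinkevich]{theorem}{thmcolor}\label{thm:color}
Let $G$ be a directed graph with out-degrees at most $D$ and any choice of root, and let $b=\Delta/(L+1)$. Under Requirements~\ref{req:bounded} and~\ref{req:color}, $(b,L,\Col)$-colored-regret-matching satisfies, for every $T\ge1$,
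\[
\frac1T\,\Ex\bigl[R^T_{\localcolor}\bigr]\le\frac{\Delta D}{L+1}+\frac{\Delta\sqrt{D|C_L|}}{\sqrt T}.
\]
\end{restatable}

Appendix~\ref{app:color} derives this from the same two lemmas as Theorem~\ref{thm:swap}.

\section{Conclusion}

We proved the local swap and local colored regret bounds of Bowling and Zinkevich, with their stated constants, without comparing flows between levels. The proof also explains the choice of bias: $\Delta/(L+1)$ is the charge per edge at which a walk from the root out of $V_L$ costs at least as much as it could gain. Nothing else about the shape of the graph enters the Blackwell condition. It would be interesting to know when charges that vary from edge to edge allow play to be confined to a much smaller region.

\newpage
\appendix

\section{Proof for Local Swap Regret}\label{app:swap}

Throughout, $b=\Delta/(L+1)$. When a time $t$ is fixed, we abbreviate $u=u^{t+1}$ and $g_{i,j}=u(j)-u(i)$, and $f$ is the flow of Requirement~\ref{req:stationary}. We begin with the Blackwell condition.

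\begin{lemma}\label{lem:blackwell}
Under Requirements~\ref{req:bounded} and~\ref{req:stationary}, $\ \sum_{(i,j)\in E_L}f_{i,j}\,(g_{i,j}-b)\le0$.
\end{lemma}

\begin{proof}
For $\level(v)\le L+1$, let $\phi(v)=u(v)-b\,\level(v)$. If $\level(j)=L+1$, then $\phi(j)=u(j)-\Delta\le u(\rt)=\phi(\rt)$. So $\phi(j)\le\phi(\jh)$ for every $(i,j)\in E_L$, and since $\level(j)\le\level(i)+1$,
\[
g_{i,j}-b\ \le\ \phi(j)-\phi(i)\ \le\ \phi(\jh)-\phi(i).
\]
Multiply by $f_{i,j}\ge0$ and sum over $E_L$. On the right, the coefficient of each $\phi(v)$ is the flow into $v$ minus the flow out of $v$, which is zero by Equation~\eqref{eqn:balance}.
\end{proof}

Next we bound the effect of one update on $\psi(r)=r^+(r^++2b)$.

\begin{lemma}\label{lem:step}
For all real $r$ and $g$, $\ \psi(r+g-b)\le(r^++g)^2=\psi(r)+2r^+(g-b)+g^2$.
\end{lemma}

\begin{proof}
The equality follows by expanding. If $r+g\le b$, the left side is zero. Otherwise $0<r+g\le r^++g$, and the left side is $(r+g)^2-b^2\le(r^++g)^2$.
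\end{proof}

We can now prove the theorem of Section~\ref{sec:swap}.

\thmswap*

\begin{proof}
Let $\Psi^t=\sum_{(i,j)\in E_L}\psi(\tilde R^t_{i,j})$, so that $\Psi^0=0$. Let $\Ex_t$ denote expectation conditioned on everything before the draw of $a^{t+1}$, including $\pi^{t+1}$ and $u^{t+1}$. With probability $\pi^{t+1}_i$ the value $\tilde R^t_{i,j}$ changes by $g_{i,j}-b$, and otherwise it stays the same. By Lemma~\ref{lem:step}, and then Lemma~\ref{lem:blackwell} together with $|g_{i,j}|\le\Delta$ and the degree bound,
\begin{equation}\label{eqn:drift}
\Ex_t\bigl[\Psi^{t+1}-\Psi^t\bigr]\ \le\ 2\sum_{(i,j)\in E_L}f_{i,j}\,(g_{i,j}-b)+\sum_{(i,j)\in E_L}\pi^{t+1}_i g_{i,j}^2\ \le\ D\Delta^2 .
\end{equation}
Hence $\Ex[\Psi^T]\le TD\Delta^2$.

If action $i$ is played $N_i$ times in the first $T$ steps, then $R^T_{i,j}=\tilde R^T_{i,j}+bN_i$. The $N_i$ sum to $T$ and vanish outside $V_L$. Using Cauchy--Schwarz and $(r^+)^2\le\psi(r)$ for the last step,
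\begin{equation}\label{eqn:unbias}
R^T_{\localswap}\ \le\ bT+\sum_{i\in V_L}\max_{j:(i,j)\in E}\tilde R^{T,+}_{i,j}
\ \le\ bT+\sum_{(i,j)\in E_L}\tilde R^{T,+}_{i,j}\ \le\ bT+\sqrt{|E_L|\,\Psi^T}.
\end{equation}
By Jensen's inequality, $\Ex[R^T_{\localswap}]\le bT+\Delta\sqrt{D|E_L|T}$. Dividing by $T$ gives the theorem.
\end{proof}

Applying Cauchy--Schwarz directly to the first sum in Equation~\eqref{eqn:unbias} shows that the theorem also holds with $|V_L|$ in place of $|E_L|$. When every out-degree equals $D$, this improves the second term by a factor of $\sqrt D$.

\section{Proof for Color Regret}\label{app:color}

Lemma~\ref{lem:blackwell} makes no use of how the values $\tilde R^t_{i,j}$ were computed, so it also applies to the algorithm of Section~\ref{sec:color}.

\thmcolor*

\begin{proof}
Now let $\Psi^t=\sum_{C\in C_L}\psi(\tilde R^t_C)$. By Requirement~\ref{req:color}, playing $i$ at time $t+1$ adds exactly $g_{i,j}-b$ to the biased regret of the color of each edge $(i,j)$, and leaves the other colors alone. Equation~\eqref{eqn:drift} therefore holds as written, and $\Ex[\Psi^T]\le TD\Delta^2$. Each step subtracts a total bias of at most $bD$, and colors outside $C_L$ have zero regret, so
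\[
R^T_{\localcolor}\ \le\ bDT+\sum_{C\in C_L}\tilde R^{T,+}_C\ \le\ bDT+\sqrt{|C_L|\,\Psi^T}.
\]
Taking expectations, applying Jensen's inequality and dividing by $T$ gives the theorem.
\end{proof}

\end{document}
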